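\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SRV}{\mathrm{2RV}_{-\alpha,\rho}}

\title{Convergence rates for Fr\'echet approximation\\ via quantile coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

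\begin{document}
\maketitle

\begin{abstract}
Costac\`eque and Privault used Stein's method to bound the distance between
normalized i.i.d.\ maxima and the Fr\'echet law. Their theorem concerns tails
of second-order regular variation, with parameter $\rho<0$ and auxiliary
function $A$, and test functions whose Stein solutions obey power bounds. We
give a short proof under these hypotheses by comparing the maximum with its
limit pathwise. For variables bounded below by a positive constant, the
distance is $O(1/n+|A(a_n)|)$, where $a_n$ is the normalizing quantile, and
their additional term for ties is not needed. For general variables the bound
contains an explicit lower-tail term, which is missing from the original
statement and which we show cannot be omitted. The same rate follows, with
atoms allowed, for the Kolmogorov distance and, under integrability
conditions, for the Wasserstein distance and for moments.
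\end{abstract}

\section{Introduction}

Consider independent random variables $X_1,X_2,\dots$ with a common
distribution function $F$ and tail $\Fb=1-F$, and set
\[
 M_n:=\max(X_1,\dots,X_n),\qquad a_n:=F^{\leftarrow}(1-1/n),\qquad
 Z_n:=M_n/a_n,
\]
where $F^{\leftarrow}(u):=\inf\{t:F(t)\ge u\}$. When $\Fb$ is regularly varying
with index $-\alpha<0$, Gnedenko's theorem says that $Z_n$ converges in law to
a Fr\'echet variable $Z$, whose distribution function is
$\Phi_\alpha(x)=\exp(-x^{-\alpha})$, $x>0$; see \cite[Section~1.2]{dHF}. A rate
of convergence requires some knowledge of how fast $\Fb(tx)/\Fb(t)$ approaches
$x^{-\alpha}$. Second-order regular variation measures this speed by an
auxiliary function $A(t)$ of index $\rho$. Throughout the paper we assume this
condition with $\rho<0$, and we write
\[
 \eps_n:=\frac1n+|A(a_n)|.
\]

Rates in the Kolmogorov distance are classical; see \cite{Smi,dHR}, and
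\cite{DHL} for weighted versions. For other distances, two earlier works are
close to ours. Stoev, Michailidis and Taqqu \cite[Theorem~3.1]{SMT} treat
absolutely continuous test functions by integrating by parts and splitting the
integral at a moving threshold. They assume rapid decay of $F$ at $0$ and a
power remainder $-t^\alpha\log F(t)=\ell+O(t^{-\theta})$, which does not give
the rate $\eps_n$ when, say, $A(t)=t^\rho\log t$ with $-\alpha<\rho<0$. Bobbia,
Dombry and Varron \cite[Section~3.3.3]{BDV} obtain Wasserstein rates for block
maxima by quantile coupling. Their second-order condition is imposed on the
inverse function $t\mapsto F^{\leftarrow}(e^{-1/t})$, and is not equivalent to
the one on $\Fb$; see \cite{DHL}.

\medskip

Stein's method has been applied to the problem by Mansanarez, Poly and Swan
\cite{MPS}, for laws with a density, and by Costac\`eque and Privault
\cite{CP}. The main theorem of the latter paper, \cite[Theorem~3.1]{CP},
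concerns a class $\HH$ of test functions whose Stein solutions satisfy the power
bounds \eqref{S} below. With $\tilde h:=h-\E[h(Z)]$, and with $U_n$ the event
that the maximum $M_n$ is attained only once, it asserts that
\begin{equation}\label{CPbound}
 \sup_{h\in\HH}\big|\E[h(Z_n)]-\E[h(Z)]\big|
 \le C\eps_n+\sup_{h\in\HH}\big|\E[\tilde h(Z_n)\ind_{U_n^c}]\big|.
\end{equation}
Its proof combines a leave-one-out argument, a comparison of samples of sizes
$n$ and $n-1$, moment estimates for the maximum, and second-order Potter
inequalities.

The printed statement needs two amendments. First, it has $A(a_n)$ where we have
written $|A(a_n)|$, although $A$ may be negative. Second, it places no condition
on the lower tail of $F$, and in that generality \eqref{CPbound} is false
(Example~\ref{ex:counter}). The proof in \cite{CP} passes to variables
$X_i\ge1/2$ and treats the resulting error as exponentially small, which it
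need not be.

\medskip

In this paper we give a short proof of the theorem, keeping that error explicit.
Under the hypotheses of \cite{CP}, Theorem~\ref{thm:main} shows that for any
fixed $\eta>0$, whenever the expectations exist,
\[
 \sup_{h\in\HH}\big|\E[h(Z_n)]-\E[h(Z)]\big|
 \le C\eps_n+\sup_{h\in\HH}\big|\E[\tilde h(Z_n)\ind_{\{M_n<\eta\}}]\big|.
\]
For $X_i\ge1/2$ this gives \eqref{CPbound} without its second term. As a result,
the Wasserstein and moment bounds of \cite{CP} no longer lose a power of
$\eps_n$ when $F$ has atoms (Corollary~\ref{cor}).

We use the classical coupling $M_n=F^{\leftarrow}(\Phi_\alpha(Z)^{1/n})$, as in
\cite{BDV}. The simplification is that we never expand $F^{\leftarrow}$.
Instead, we evaluate the expansion of the tail at the two points $M_n$ and
$a_n$, and divide. For $M_n$ and $a_n$ above a fixed level, this gives
\[
 |\log(Z_n/Z)|\le C\min\{1,\ \eps_n(1+Z^{-\kappa})\}
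\]
for some $\kappa>0$, whether or not $F$ is continuous. The Stein equation serves
only to turn the hypotheses into power bounds on $h$ and $h'$, and the theorem
then follows from the moments of $Z$. The only result we quote is the
first-order Potter inequality.

\medskip

Section~\ref{s2} fixes the notation and puts the hypotheses on $\HH$ and $F$ in
the form we need. Section~\ref{s3} contains the results and their proofs. The
separate density-based bounds of \cite[Section~4]{CP} are not considered here.

\section{Preliminaries and notation}\label{s2}

For the finitely many $n$ at which $F^{\leftarrow}(1-1/n)$ is not a positive
number, we put $a_n:=1$. The letter $C$ and the constants implied by $O(\cdot)$
may depend on $F$, $A$ and the fixed parameters in the hypotheses, but not on $n$
or $h$. We write $x_-:=\max(-x,0)$. Since $Z^{-\alpha}$ is a standard
exponential variable,
\begin{equation}\label{mom}
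 \E[Z^s]=\Gamma(1-s/\alpha)<\infty\qquad\text{for every real } s<\alpha .
\end{equation}

\subsection{Integral probability metrics and the Stein equation}

Let $\HH$ be a class of Borel functions $h:\R\to\R$ with $\E|h(Z)|<\infty$, and
put
\[
 \dd_\HH(Z_n,Z):=\sup_{h\in\HH}\big|\E[h(Z_n)]-\E[h(Z)]\big|
 =\sup_{h\in\HH}\big|\E[\tilde h(Z_n)]\big|.
\]
Indicators of half-lines give the Kolmogorov distance $\dd_K$. For $\alpha>1$,
the $1$-Lipschitz functions give the Wasserstein distance $\dd_W$.

A Stein solution for $h$ is a function $g_h$ such that
\begin{equation}\label{stein}
 -\frac{x}{\alpha}\,g_h'(x)
 +\alpha\int_x^\infty\big(g_h(y)-g_h(x)\big)\frac{\dd y}{y^{\alpha+1}}
 =\tilde h(x),\qquad x>0.
\end{equation}
The hypothesis of \cite{CP} is that each $h\in\HH$ has a Stein solution
$g_h\in\mathcal C^1((0,\infty))$ for which $\psi_h(x):=xg_h'(x)$ is locally
absolutely continuous and
\begin{equation}\label{S}\tag{S}
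 |\psi_h(x)|\le C_1x^\beta,\qquad |\psi_h'(x)|\le C_2x^\gamma
 \qquad\text{for a.e.\ }x>0,
\end{equation}
where $\beta<\alpha$, $\gamma<\alpha-1$, $C_1$ and $C_2$ do not depend on $h$.

We work with a condition on the test functions themselves: each $h\in\HH$ is
locally absolutely continuous on $(0,\infty)$ and
\begin{equation}\label{G}\tag{G}
 |\tilde h(x)|+x|h'(x)|\le w(x):=K(x^p+x^{-q})\qquad\text{for a.e.\ }x>0,
\end{equation}
where $0\le p<\alpha$, $q\ge0$ and $K$ do not depend on $h$. By continuity,
$|\tilde h|\le w$ then holds everywhere on $(0,\infty)$.

\begin{lemma}\label{lem:test}
Condition \eqref{S} implies condition \eqref{G}.
\end{lemma}

\begin{proof}
Write $g_h(y)-g_h(x)=\int_x^y\psi_h(u)\,\dd u/u$ in \eqref{stein} and apply
Fubini's theorem, which is allowed since $\beta<\alpha$. This gives
\[
 \tilde h(x)=-\frac{\psi_h(x)}{\alpha}
 +\int_x^\infty\frac{\psi_h(u)}{u^{\alpha+1}}\,\dd u,
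 \qquad\text{hence}\qquad
 xh'(x)=-\frac{x\psi_h'(x)}{\alpha}-\frac{\psi_h(x)}{x^\alpha}\quad\text{a.e.}
\]
Thus $|\tilde h(x)|+x|h'(x)|\le C(x^\beta+x^{\beta-\alpha}+x^{\gamma+1})$, and all
three exponents are less than $\alpha$.
\end{proof}

\subsection{First and second-order regular variation}

A measurable, ultimately positive function $v$ is regularly varying with index
$\sigma$ if $v(tx)/v(t)\to x^\sigma$ as $t\to\infty$, for every $x>0$. Potter's
inequality \cite[Proposition~B.1.9]{dHF} states that for such a function and any
$\delta>0$, we have for all sufficiently large $s$ and $t$
\begin{equation}\label{potter}
 v(s)\le 2v(t)\max\{(s/t)^{\sigma+\delta},(s/t)^{\sigma-\delta}\}.
\end{equation}

\begin{definition}
Let $\alpha>0$ and $\rho<0$. We write $\Fb\in\SRV$ if $\Fb$ is regularly varying
with index $-\alpha$ and there is a function $A$, ultimately positive or
ultimately negative, such that
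\begin{equation}\label{2rv}
 \lim_{t\to\infty}\frac1{A(t)}\Big(\frac{\Fb(tx)}{\Fb(t)}-x^{-\alpha}\Big)
 =x^{-\alpha}k(x),\qquad k(x):=\frac{x^\rho-1}{\rho},\qquad x>0.
\end{equation}
\end{definition}

Taking $x=2$ shows that $A(t)\to0$ and that $A$ is asymptotically equivalent to
a measurable function. Passing to that function changes $\eps_n$ only by a
bounded factor, so we take $A$ to be measurable. The next lemma is standard (see
\cite[Theorem~B.2.2]{dHF} and \cite[Lemma~3]{HJ}), and we prove it for
completeness.

\begin{lemma}\label{lem:tail}
Let $\Fb\in\SRV$ and $r(t):=t^{-\alpha}+|A(t)|$. There are $\ell,\kappa>0$ such
that, for all sufficiently large $s$ and $t$,
\begin{equation}\label{tail}
 \Fb(t)=\ell t^{-\alpha}\big(1+O(r(t))\big),\qquad
 r(s)\le2r(t)\max\{1,(t/s)^\kappa\}.
\end{equation}
\end{lemma}

\begin{proof}
For $f(t):=\log(t^\alpha\Fb(t))$, condition \eqref{2rv} gives
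$(f(tx)-f(t))/A(t)\to k(x)$. Hence $f(2tx)-f(tx)$ is asymptotic both to
$k(2)A(tx)$ and to $(k(2x)-k(x))A(t)=x^\rho k(2)A(t)$. So $|A|$ is regularly
varying with index $\rho$, and \eqref{potter} with $\delta=|\rho|$ gives the
second claim with $\kappa=\max(\alpha,2|\rho|)$.

For large $t$ we have $|f(2t)-f(t)|\le C|A(t)|$ and
$|A(2t)|\le2^{\rho/2}|A(t)|$. Summing a geometric series, we see that $f(2^jt)$
converges as $j\to\infty$ to a limit within $C|A(t)|$ of $f(t)$. This limit does
not depend on $t$, because $f(2^jt)-f(2^j)\to0$. Calling it $\log\ell$ gives the
first claim.
\end{proof}

\section{Bounds using the quantile coupling}\label{s3}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose that $\Fb\in\SRV$ with $\alpha>0$ and $\rho<0$, and that $\HH$ satisfies
\eqref{S} or, more generally, \eqref{G}. For every $\eta>0$ there is a constant
$C$ such that
\begin{equation}\label{main}
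 \sup_{h\in\HH}\big|\E[\tilde h(Z_n)\ind_{\{M_n\ge\eta\}}]\big|\le C\eps_n,
 \qquad n\ge1.
\end{equation}
Consequently, whenever the variables $h(Z_n)$ are integrable, the lower-tail term
$R_n:=\sup_{h\in\HH}|\E[\tilde h(Z_n)\ind_{\{M_n<\eta\}}]|$ satisfies
\begin{equation}\label{main2}
 \dd_\HH(Z_n,Z)\le C\eps_n+R_n\qquad\text{and}\qquad
 R_n\le C\eps_n+\dd_\HH(Z_n,Z).
\end{equation}
In each of the following cases, integrability holds and
$\dd_\HH(Z_n,Z)=O(\eps_n)$.
\begin{enumerate}
\item[\rm(a)] $X_1\ge\eta$ almost surely. Here $R_n=0$.
\item[\rm(b)] For some $b,K'>0$, we have $\E[(X_1)_-^b]<\infty$ and
$|\tilde h(x)|\le K'(1+|x|^b)$ for all $x\in\R$ and $h\in\HH$. Here
$R_n\le CF(\eta)^{n-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{main2}, inequality \eqref{CPbound} holds, even without its second term,
as soon as $R_n=O(\eps_n)$. For continuous $F$ that term vanishes, so
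$R_n=O(\eps_n)$ is also necessary. With $\eta=1/2$, the quantity $R_n$ is, up to
exponentially small terms, the error discarded in \cite{CP} on passing to
$X_i\ge1/2$.
\end{remark}

\begin{corollary}\label{cor}
Suppose that $\Fb\in\SRV$ with $\alpha>0$ and $\rho<0$.
\begin{enumerate}
\item[\rm(i)] If $\alpha>1$ and $\E[(X_1)_-]<\infty$, then
$\dd_W(Z_n,Z)\le C\eps_n$ for all $n\ge1$.
\item[\rm(ii)] If $0<b<\alpha$ and $\E[(X_1)_-^b]<\infty$, then
$\big|\E[|Z_n|^b]-\E[Z^b]\big|\le C_b\eps_n$ for all $n\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $1$-Lipschitz function has $|\tilde h(x)|\le|x|+\E[Z]$ and $|h'|\le1$, so
\eqref{G} and case (b) apply with $p=b=1$ and $q=0$. For $h(x)=|x|^b$ they apply
with $p=b$ and $q=0$.
\end{proof}

The method also gives the Kolmogorov bound, which is essentially classical
\cite{Smi} and is stated in \cite[Theorem~3.4]{CP} for continuous $F$.

\begin{theorem}\label{thm:kol}
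If $\Fb\in\SRV$ with $\alpha>0$ and $\rho<0$, then $\dd_K(Z_n,Z)\le C\eps_n$ for
all $n\ge1$.
\end{theorem}

\begin{example}
The discrete Hall--Weiss law has tail
$\Fb(t)=\frac12\lfloor t\rfloor^{-\alpha}(1+\lfloor t\rfloor^{-\theta})$ for
$t\ge1$. Let $0<\theta<1<\alpha$. Then
$t^\alpha\Fb(t)=\frac12(1+t^{-\theta}+O(1/t))$, so \eqref{2rv} holds with
$\rho=-\theta$ and the negative function $A(t)=-\theta t^{-\theta}$.
Corollary~\ref{cor} gives $\dd_W(Z_n,Z)=O(n^{-\theta/\alpha})$. The exponent
obtained in \cite[Example~3.5]{CP} is $(1-1/\delta)\theta/\alpha$, with
$1<\delta<\alpha$.
\end{example}

\begin{example}\label{ex:counter}
The term $R_n$ cannot be omitted. In both cases below $F$ is continuous, so the
right side of \eqref{CPbound} is $C\eps_n$, while the left side is infinite for
every $n$.
\begin{enumerate}
\item Let $F$ be the standard Cauchy law, for which $\alpha=1$ and $\rho=-2$, and
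let $\HH=\{c\ind_{(-\infty,0)}:c>0\}$. Condition \eqref{S} holds with $g_h=0$,
and $\E[\tilde h(Z_n)]=c\,2^{-n}$ is unbounded in $c$.
\item Positivity of the $X_i$ does not suffice. The function $h(x)=x^{-\alpha}$,
$x>0$, has the Stein solution $g_h(x)=\alpha\log x$, so \eqref{S} holds with
$\psi_h\equiv\alpha$. Take a continuous $F$ with $\Fb\in\SRV$ and
$F(t)=1/\log(1/t)$ for small $t>0$. Then
$\E[M_n^{-\alpha}]\ge\sup_{t>0}t^{-\alpha}F(t)^n=\infty$.
\end{enumerate}
\end{example}

\subsection{Auxiliary result}

Both theorems rest on the following deterministic comparison between the
quantiles of $Z_n$ and those of $Z$.

\begin{lemma}\label{lem:key}
Let $\Fb\in\SRV$, let $\kappa$ be as in Lemma~\ref{lem:tail}, and fix a
sufficiently large $\tau>1$. There is a constant $C$ with the following
property. If $a_n\ge\tau$, $a_nx\ge\tau$, $z>0$ and
\[
 F(a_nx-)^n\le\Phi_\alpha(z)\le F(a_nx)^n,
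\]
then
\begin{equation}\label{key}
 |\log(x/z)|\le C\min\{1,\ \eps_n(1+z^{-\kappa})\}.
\end{equation}
Moreover, $n/C\le a_n^\alpha\le Cn$ whenever $a_n\ge\tau$.
\end{lemma}

\begin{proof}
Letting $s\uparrow t$ in the expansion of $\Fb(s)$ and using the inequality in
\eqref{tail}, we see that $1-F(t-)$ has the same expansion as $\Fb(t)$. Also,
$-\log u=(1-u)(1+O(1-u))$ as $u\to1$, and $t^{-\alpha}\le r(t)\to0$. So if $\tau$
is large, then for all $t\ge\tau$ and $u\in[F(t-),F(t)]$ we have $r(t)\le1$ and
\[
 1-u=\ell t^{-\alpha}e^{O(r(t))},\qquad -\log u=\ell t^{-\alpha}e^{O(r(t))}.
\]
Apply the first relation to $(t,u)=(a_n,1-1/n)$ and the second to
$(t,u)=(a_nx,\Phi_\alpha(z)^{1/n})$:
\[
 \frac1n=\ell a_n^{-\alpha}e^{O(r(a_n))},\qquad
 \frac{z^{-\alpha}}{n}=\ell(a_nx)^{-\alpha}e^{O(r(a_nx))}.
\]
The first equality gives the bounds on $a_n^\alpha$, and hence
$r(a_n)\le C\eps_n$. Dividing the second equality by the first gives
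\[
 |\log(x/z)|\le C\big(r(a_n)+r(a_nx)\big).
\]
Since $r\le1$, this is bounded, so $x$ and $z$ are within a constant factor of
each other. Then \eqref{tail} gives
$r(a_nx)\le2r(a_n)\max\{1,x^{-\kappa}\}\le C\eps_n(1+z^{-\kappa})$.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:test} we may assume \eqref{G}. Take $\tau\ge\eta$ as in
Lemma~\ref{lem:key}, large enough that $F(\tau)>0$, and put
$\lambda:=-\log F(\tau)>0$. For each fixed $n$, the left side of \eqref{main} is
at most $\E[w(Z_n)\ind_{\{M_n\ge\eta\}}]$, which is finite because
$\PP(M_n>t)\le n\Fb(t)=O(nt^{-\alpha})$ and $p<\alpha$. We may therefore ignore
the finitely many $n$ with $a_n<\tau$.

Only the law of $M_n$ enters \eqref{main}, and $\Phi_\alpha(Z)$ is uniform on
$(0,1)$, so we may take $M_n=F^{\leftarrow}(\Phi_\alpha(Z)^{1/n})$. Then
\[
 F(M_n-)^n\le\Phi_\alpha(Z)\le F(M_n)^n,\qquad
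 \{M_n\le\tau\}=\{Z^{-\alpha}\ge\lambda n\}.
\]
Since $\E[\tilde h(Z)]=0$, we have
\begin{align*}
 \E[\tilde h(Z_n)\ind_{\{M_n\ge\eta\}}]
 &=\E\big[(h(Z_n)-h(Z))\ind_{\{M_n>\tau\}}\big]\\
 &\quad-\E[\tilde h(Z)\ind_{\{M_n\le\tau\}}]
 +\E[\tilde h(Z_n)\ind_{\{\eta\le M_n\le\tau\}}].
\end{align*}
On $\{M_n>\tau\}$, Lemma~\ref{lem:key} applies to $(x,z)=(Z_n,Z)$. In particular,
every $y$ between $Z$ and $Z_n$ is within a constant factor of $Z$, so
$w(y)\le Cw(Z)$ and
\[
 |h(Z_n)-h(Z)|\le\Big|\int_Z^{Z_n}w(y)\frac{\dd y}{y}\Big|
 \le Cw(Z)\,|\log(Z_n/Z)|\le C\eps_n\,w(Z)(1+Z^{-\kappa}).
\]
By \eqref{mom}, the first term is therefore $O(\eps_n)$. The second is at most
$\E[w(Z)Z^{-\alpha}]/(\lambda n)=O(1/n)$ in absolute value. In the third we have
$\eta/a_n\le Z_n\le1$, so $w(Z_n)\le Cn^{q/\alpha}$, and the event has
probability at most $e^{-\lambda n}$. This term is also $O(1/n)$, which proves
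\eqref{main}.

The triangle inequality now gives \eqref{main2}, and case (a) is immediate. For
case (b), return to the original variables. On $\{M_n<\eta\}$ we have
$|M_n|\le\eta+(X_1)_-$ and $X_2,\dots,X_n<\eta$. As $\inf_na_n>0$, independence
gives
\[
 \E\big[|\tilde h(Z_n)|\ind_{\{M_n<\eta\}}\big]
 \le C\,\E[1+(X_1)_-^b]\,F(\eta)^{n-1},
\]
and this is $O(1/n)$ because $F(\eta)<1$.\qed

\subsubsection{Proof of Theorem~\ref{thm:kol}}

Take $\tau$ as above. Again we may assume $a_n\ge\tau$. For $x\ge\tau/a_n$,
define $z>0$ by $\Phi_\alpha(z)=F(a_nx)^n=\PP(Z_n\le x)$, so that
Lemma~\ref{lem:key} applies. For all $y>0$ we have
\[
 y\Phi_\alpha'(y)=\alpha y^{-\alpha}e^{-y^{-\alpha}}\le\frac{C}{1+y^{-\kappa}}.
\]
Every $y$ between $x$ and $z$ is within a constant factor of $z$, so
\[
 |\PP(Z_n\le x)-\Phi_\alpha(x)|=|\Phi_\alpha(z)-\Phi_\alpha(x)|
 \le\frac{C\,|\log(x/z)|}{1+z^{-\kappa}}\le C\eps_n.
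\]
For $x<\tau/a_n$, monotonicity and the case $x=\tau/a_n$ show that both
$\PP(Z_n\le x)$ and $\PP(Z\le x)$ are at most $F(\tau)^n+C\eps_n=O(\eps_n)$.\qed

\end{document}
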